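# On the Monotonicity of the Variance Component for kNN Regression with Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-random features, the variance component of kNN regression decreases with $k$. Nedel'ko showed that for random features this can fail even for a linear regression function. We determine in which dimensions the classical behavior holds for all regression functions at once.

The features have a positive $C^1$ density on the $n$-dimensional flat torus with the Euclidean distance. The variance $V_k$ is averaged over the test point, the sample size $N$ is large, and $k\le c_0N$. Both thresholds depend only on the feature distribution. For $n\ge3$ we prove that $V_{k+1}<V_k$ for every target variable with finite non-zero variance, with no smoothness or noise assumptions. For $n=2$ this holds for the uniform density and fails for some smooth densities. For $n=1$ it fails for every density. For the uniform density and $n\ge2$, even $k^{1-2/n}V_k$ decreases, and this exponent is the best possible. With the maximum norm, monotonicity can fail in every dimension.

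**Keywords:** bias-variance decomposition, k-nearest neighbors algorithm, random design, spherical means, subsample aggregation

## 1. Introduction

The bias-variance decomposition [7; 9] is used on the understanding that a simpler method has a smaller variance. The standard illustration is the $k$ nearest neighbors (kNN) method, whose variance is $\sigma^2/k$ when the features are fixed. For neural networks this understanding has been called into question [2; 16].

Nedel'ko [13] pointed out that it is not safe even for kNN. When the features are random, the positions of the neighbors also contribute to the variance. For a linear regression function and uniform features in dimension $n$, this contribution is of order $k^{2/n-1}N^{-2/n}$, so it grows with $k$ when $n=1$. He concluded that the usual account of learning and of ensemble methods loses some of its force, and he raised the case of non-uniform distributions.

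One example can refute the classical rule, but it cannot show where the rule is true. So the basic question remains: for which feature distributions does one more neighbor reduce the variance, whatever the dependence of the target on the features?

To our knowledge, earlier results do not answer it. The pointwise asymptotic theory of kNN, including the noiseless case [4], needs a smooth regression function. Moreover, asymptotic equivalents and bounds up to a constant factor are too coarse to compare two consecutive values of $k$. The papers [6; 14] condition on the training features, which moves the contribution in question into the bias. The paper [8] allows general regression functions and computes the noise part of the variance exactly, but its subject is consistency and rates.

In this paper we answer the question on the flat torus, for positive $C^1$ densities, large samples, and $k$ up to a fixed fraction of the sample size. In dimensions $n\ge3$ the averaged variance decreases at every step, for every regression function and every noise (Theorems 1 and 2). In dimension two it does so for uniform features (Theorem 1), but a ten percent modulation of the density destroys the property. In dimension one no density has it (Theorem 3). In the positive cases we also deduce that subsample aggregation reduces the variance of kNN.

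The proof bounds the effect of one more neighbor by a quadratic form in the regression function. For uniform features, the positivity of this form is an inequality for Bessel functions. Other densities are reached by reflection in small cubes and an energy estimate for spherical means.

## 2. Problem statement

### 2.1. Regression problem

Let $X=\mathbb R^n/\mathbb Z^n$, the unit cube with opposite faces identified, so that every point is an inner point. The distance is Euclidean except in Theorem 3(c). The feature $x$ has a distribution $\mu$ with a positive $C^1$ density $p$.

We write $\mathsf E$ for expectation and $\mathsf D$ for variance. The target $y$ may have any conditional distribution such that $0<\mathsf Dy<\infty$. Put $f(x)=\mathsf E(y|x)$ and $\sigma^2(x)=\mathsf D(y|x)$.

The sample $S_N$ consists of $N$ independent copies of $(x,y)$. The decision function $f_k(x)$ is the mean target value of the $k$ sample points nearest to $x$. Its mean squared error is the sum of noise, bias and variance:
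$$\int\sigma^2p\,dx+\int(\mathsf E_{S_N}f_k-f)^2p\,dx+V_k,\qquad V_k=\int \mathsf D_{S_N}f_k(x)\,p(x)\,dx .$$

### 2.2. Monotonicity

We study the inequality
$$k^\alpha V_k-(k+1)^\alpha V_{k+1}\ \ge\ N^{-5}\,\mathsf Dy. \tag{2.1}$$
For $\alpha\ge0$ it implies $V_{k+1}<V_k$. The margin $N^{-5}$ is not optimized.

Throughout, $\beta=2/n$, $\nu=n/2$, and $u_*$ is the volume of a ball of diameter 1. The positive constants $c,C$ may change from line to line. They never depend on $k$, $N$ or the conditional distribution of $y$.

## 3. The variance component

### 3.1. Adding one neighbor

Call a *profile* a random pair $(U,Y)$ with $U$ uniform on $(0,1)$ and $\mathsf E|Y|^2<\infty$. Take $N$ independent copies, and let $T_k$ be the sum of the values $Y$ attached to the $k$ smallest values $U$.

Every test point $x$ defines a profile. For an observation $(x',y')$, let $U$ be the $\mu$-measure of the ball around $x$ that just reaches $x'$, and let $Y=y'$. Then $T_k=kf_k(x)$.

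For any profile put
$$\varphi(u)=\mathsf E(Y|U<u),\quad \psi(u)=\mathsf E(Y|U=u),\quad a(u)=\mathsf D(Y|U<u),\quad b(u)=\mathsf D(Y|U=u),$$
$$\delta=\varphi-\psi=-u\varphi',\qquad \zeta=u\delta'.$$
We allow complex $Y$ if $\varphi$ and $\psi$ are real.

Let $1\le k<N$, and let $W$ be the $(k+1)$-th smallest value of $U$. Its density $\omega(u)$ is proportional to $u^k(1-u)^{N-k-1}$. Functions of $u$ under $\mathsf E$, $\mathsf D$ or $\operatorname{cov}$ are evaluated at $W$.

We use a standard conditioning argument [4]. Given $W=u$, the $k$ earlier pairs form an independent sample from the law conditioned on $U<u$, and they are independent of the next pair. Hence
$$\mathsf DT_k=k\,\mathsf Ea+k^2\,\mathsf D\varphi,\qquad \mathsf DT_{k+1}=k\,\mathsf Ea+\mathsf Eb+\mathsf D\big((k+1)\varphi-\delta\big). \tag{3.1}$$

Put $\Delta_\alpha=(1+1/k)^{2-\alpha}\mathsf DT_k-\mathsf DT_{k+1}$. The left side of (2.1) equals $(k+1)^{\alpha-2}\int\Delta_\alpha\,p\,dx$. So for $\alpha\ge0$ and large $N$, inequality (2.1) follows from
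$$\int\Delta_\alpha\,p\,dx\ \ge\ cN^{-2}\,\mathsf Dy. \tag{3.2}$$

Let $n\ge2$. Write $\Delta=\Delta_{1-\beta}$ and $P=k\big((1+1/k)^{1+\beta}-1\big)$. By (3.1),
$$\Delta=P\,\mathsf Ea-\mathsf Eb-(2k+1-kP)\,\mathsf D\varphi+2(k+1)\operatorname{cov}(\varphi,\delta)-\mathsf D\delta. \tag{3.3}$$
We have
$$1+\beta+\frac{\beta\gamma}{k}\le P\le 2+\frac1k,\qquad \gamma=\frac13+\frac\beta2. \tag{3.4}$$
The upper bound holds because $\beta\le1$. For the lower bound, the fourth derivative of $(1+v)^{1+\beta}$ is non-negative. So for $0\le v\le1$ this function is at least $1+(1+\beta)v+\beta(1+\beta)(2+\beta)v^2/6$.

### 3.2. A covariance inequality

For $w=1$ the next lemma follows from the Brascamp–Lieb inequality [5]. Inserting a slowly varying weight is a known device; see [1; 12]. We prove the form that we need.

**Lemma 1.** *Let $g_1,g_2$ be locally Lipschitz on $(0,1)$, with $g_i$ and $ug_i'$ bounded. Let $w$ be positive and Lipschitz on $[0,1]$, with $|uw'|\le\theta w$ and $0\le\theta<2$. Then*
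$$|\operatorname{cov}(g_1,g_2)|\le\frac{1}{k-\theta^2/4}\,\big(\mathsf E\,w(ug_1')^2\big)^{1/2}\big(\mathsf E\,(ug_2')^2/w\big)^{1/2}.$$

*Proof.* Let $\Phi=-\log\omega$, so that $\Phi''\ge k/u^2$. Put
$$G(u)=\frac1{\omega(u)}\int_u^1(g_1-\mathsf Eg_1)\,\omega .$$
Then $G=O(u(1-u))$, and $G'=\Phi'G-(g_1-\mathsf Eg_1)$ is bounded. Differentiating again gives $g_1'=\Phi''G-(\omega G')'/\omega$. Multiply by $wG\omega$ and integrate by parts. The boundary terms vanish, and
$$\mathsf E\,wGg_1'=\mathsf E\big(w\Phi''G^2+wG'^2+w'GG'\big)\ge(k-\theta^2/4)\,\mathsf E\,wG^2/u^2 .$$
By the Cauchy–Schwarz inequality, $\mathsf E\,wG^2/u^2\le(k-\theta^2/4)^{-2}\,\mathsf E\,w(ug_1')^2$. It remains to apply the same inequality to $\operatorname{cov}(g_1,g_2)=\mathsf E\,Gg_2'$. □

Suppose that $\varphi$ and $\delta$ satisfy the conditions of Lemma 1. Apply it with $w=1$ to the last three terms of (3.3). We get
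$$\Delta\ge\mathsf Eq,\qquad q=Pa-b-Q\delta^2-R\zeta^2,\qquad Q=3+\frac2k-P,\quad R=1+\frac2k. \tag{3.5}$$
The coefficients $P,Q,R$ are positive and bounded uniformly in $k$.

### 3.3. Distant neighbors

**Lemma 2.** *Suppose that two profiles have the same conditional law of $Y$ given $U=u$ for $u\le u_0$, and that both satisfy $\mathsf E|Y|^2\le B$. Then their values of $\mathsf DT_k$ differ by at most $4N^2B\sqrt\tau$, where $\tau=\mathsf P(\mathrm{Bin}(N-1,u_0)<k)$.*

*Proof.* Couple the profiles so that they share $U$, and share $Y$ when $U\le u_0$. A pair with $U>u_0$ enters $T_k$ only if fewer than $k$ of the other pairs have $U\le u_0$. This event is independent of the pair. So the two sums differ by at most $2N\sqrt{B\tau}$ in $L^2$, and each has norm at most $N\sqrt B$. □

If $c_0<u_0$ and $k\le c_0N+1$, then $\tau\le Ce^{-cN}$ by Hoeffding's inequality [10].

## 4. Uniformly distributed features

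**Theorem 1.** *Let $n\ge2$, $p\equiv1$ and $0<c_0<u_*$. There is $N_0=N_0(n,c_0)$ such that (2.1) holds with $\alpha=1-2/n$ for all $N\ge N_0$, all $1\le k\le c_0N$, and every target with $0<\mathsf Dy<\infty$.*

Thus the rate $k^{2/n-1}$, which [13] gives for a linear function, is the slowest possible. In the plane $u_*=\pi/4$, so the theorem covers $k\le0.78N$.

### 4.1. Reduction to a single harmonic

For $\xi\ne0$ define the *model profile* as follows. The point $z$ is uniform in the Euclidean ball of volume 1 centered at the origin, $U$ is the volume of the ball of radius $|z|$, and $Y=e^{i\xi\cdot z}$. Let
$$\Lambda_\nu(t)=\sum_{j\ge0}\frac{(-t)^j}{j!\,(\nu+1)_j}=\Gamma(\nu+1)\,t^{-\nu/2}J_\nu(2\sqrt t),$$
where $(\cdot)_j$ is the rising factorial. Let $\rho$ be the radius of a ball of volume $u$, and put $t=|\xi|^2\rho^2/4$. Then
$$\varphi=\Lambda_\nu(t),\qquad \psi=\Lambda_{\nu-1}(t),\qquad a=1-\varphi^2,\qquad b=1-\psi^2 .$$
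Put $\vartheta=t\,\partial_t$, $d=-\vartheta\varphi$ and $s=\vartheta d$. Since $t$ is proportional to $u^\beta$, we have $\delta=\beta d$ and $\zeta=\beta^2s$.

**Proposition 1.** *For $n\ge2$ and all $1\le k<N$, every model profile satisfies*
$$\Delta\ge\frac{\beta}{11k}\,\mathsf E(1-\varphi^2).$$

We prove this in Sections 4.2–4.4. The power series and Lemma 3 below also give
$$c\min(1,t)\le1-\Lambda_\nu(t)^2\le C\min(1,t). \tag{4.1}$$

*Proof of Theorem 1.* Write $f=\sum c_\xi e^{i\xi\cdot x}$, where $\xi\in2\pi\mathbb Z^n$. The displacements of the sample points from $x$ are uniform on $[-\frac12,\frac12)^n$ for every $x$. Let $T_k^\xi$ be the sum of $e^{i\xi\cdot z}$ over the $k$ shortest displacements $z$. Conditioning on the features and using Parseval's identity, we get
$$k^2V_k=k\int\sigma^2dx+\sum_{\xi\ne0}|c_\xi|^2\,\mathsf DT_k^\xi .$$
The noise therefore contributes $(P-1)\int\sigma^2\ge\beta\int\sigma^2$ to $\int\Delta\,dx$.

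The profile behind $T_k^\xi$ agrees with the model profile for $u\le u_*$. We have $|\xi|\ge2\pi$ and $\mathsf P(W>1/N)\ge(1-1/N)^N\ge1/4$. So (4.1) gives $\mathsf E(1-\varphi^2)\ge cN^{-\beta}$. By Proposition 1 and Lemma 2, the frequency $\xi$ contributes at least
$$|c_\xi|^2\big(cN^{-2}-CN^2e^{-cN}\big),$$
with constants independent of $\xi$. Since $\mathsf Dy=\int\sigma^2+\sum_{\xi\neq0}|c_\xi|^2$, we obtain (3.2). □

### 4.2. Bounds for Bessel functions

**Lemma 3.** *Let $\nu\ge1$ and $t>0$.*

- *(a) If $t\le\nu+1$, then $0<\varphi<1$ and $|s|\le d\le1-\varphi$.*
- *(b) $|d|\le0.552$, and $|d|\le0.52$ if $\nu\ge3/2$.*
- *(c) If $t\ge\nu+1$, then $-0.3\le\varphi\le0.368$.*
- *(d) If $\nu\ge3/2$, then $|s|\le3/4$.*
- *(e) If $\nu=1$, then $(s+d/4)^2+(t-15/16)\,d^2\le\sqrt t/\pi$.*

*Proof.* The power series gives
$$\Lambda_\nu'=-\frac{\Lambda_{\nu+1}}{\nu+1},\qquad s=t\varphi-\nu d,\qquad \vartheta s=(1-\nu)s+(\nu-t)d. \tag{4.2}$$
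We use the product formula $\Lambda_\nu(t)=\prod_j(1-t/t_j)$, where $0<t_1<t_2<\dots$ [15, Ch. 15]. Comparing coefficients gives
$$\sum t_j^{-1}=\frac1{\nu+1},\qquad \sum t_j^{-2}=\frac1{(\nu+1)^2(\nu+2)}.$$
Hence $t_1\ge(\nu+1)\sqrt{\nu+2}$, and $0\le\Lambda_\nu(t)\le e^{-t/(\nu+1)}$ on $[0,t_1]$. Denote the zeros of $\Lambda_{\nu+1}$ by $t_j'$. Then $t_1'\ge2(\nu+2)$.

(a) On $[0,\nu+1]$ the functions $\Lambda_\nu,\Lambda_{\nu+1},\Lambda_{\nu+2}$ are positive. So $\varphi$ is positive, decreasing and convex in $t$, which gives $0\le d\le1-\varphi$. Also $s/d=1-\sum t/(t_j'-t)$, and this sum lies between $0$ and $2t/(\nu+2)\le2$.

(b) On $[0,t_1']$ we have
$$0\le d\le\frac{t}{\nu+1}e^{-t/(\nu+2)}\le\frac{\nu+2}{e(\nu+1)},$$
which is within the stated bounds. Let $t^*$ maximize $d$ on this interval, so that $s(t^*)=0$. The identity $\vartheta(t^{\nu-1}s)=t^{\nu-1}(\nu-t)d$ shows that $s>0$ on $(0,\nu]$. Hence $t^*>\nu$. By (4.2), the function $d^2+s^2/(t-\nu)$ is non-increasing for $t>\nu$. So $|d|\le d(t^*)$ for $t\ge t^*$.

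(c) On $[\nu+1,t_1]$ we have $0\le\varphi\le1/e$. Further, $\vartheta(\varphi^2+d^2/t)=-(2\nu+1)d^2/t\le0$. So for $t\ge t_1$ we get $\varphi^2\le0.552^2/(2\sqrt3)<0.09$.

(d) First let $\nu=3/2$. For $t\le5/2$ use (a) and (b). With $r=2\sqrt t$ we have $\varphi=3(\sin r-r\cos r)/r^3$, and therefore
$$\tfrac43s=-(1-9r^{-2})\cos r+(4r^{-1}-9r^{-3})\sin r .$$
The squares of the two coefficients sum to $1-2r^{-2}+9r^{-4}+81r^{-6}$, which is at most 1 for $r\ge3$.

For $\nu>3/2$ the power series gives $\Lambda_\nu(t)=\mathsf E\Lambda_{3/2}(tZ)$ with $Z\sim\mathrm{Beta}(5/2,\nu-3/2)$. The operator $\vartheta$ commutes with dilations, so the bound carries over.

(e) Denote the left side by $I$. By (4.2), $\vartheta I-I/2=\frac{15}{16}d^2$, so $I/\sqrt t$ is non-decreasing. Here $d=J_2(2\sqrt t)$. The standard asymptotics $J_2(r)^2+J_2'(r)^2\sim2/(\pi r)$ [15, Ch. 7] show that $I/\sqrt t\to1/\pi$. □

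### 4.3. Proof of Proposition 1 in dimensions three and higher

Here $\beta\le2/3$. By (3.5) it is enough to prove that for all $t$
$$q\ge\frac{\beta}{11k}(1-\varphi^2). \tag{4.3}$$
For the model profile,
$$q=(P-1)(1-\varphi^2+\delta^2)-2\varphi\delta-R(\delta^2+\zeta^2).$$
By (3.4) we get $q/\beta\ge F_1+F_2/k$, where
$$F_1=1-\varphi^2-2\varphi d-\beta(1-\beta)d^2-\beta^3s^2,\qquad F_2=\gamma(1-\varphi^2)-\beta(2-\gamma\beta)d^2-2\beta^3s^2 .$$
Since $F_1+F_2/k=(1-1/k)F_1+(F_1+F_2)/k$, it suffices to show that $F_1\ge0$ and $F_1+F_2\ge(1-\varphi^2)/11$.

*The case $t\le\nu+1$.* Lemma 3(a) gives $1-\varphi^2-2\varphi d\ge d^2\ge s^2$. Thus $F_1\ge(1-\frac14-\frac8{27})d^2\ge0$, and
$$F_1+F_2\ge\gamma(1-\varphi^2)-\big(3\beta-\tfrac43\beta^2+\tfrac52\beta^3-1\big)d^2 .$$
The bracket is less than $2\gamma$, because the difference increases with $\beta$ and is negative at $\beta=2/3$. By (a) and (b), $1-\varphi^2\ge d(2-d)\ge2.8\,d^2$. Therefore
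$$F_1+F_2\ge\tfrac27\gamma(1-\varphi^2)\ge\tfrac2{21}(1-\varphi^2).$$

*The case $t\ge\nu+1$.* Substitute $|\varphi|\le0.37$, $|d|\le0.52$ and $|s|\le0.75$. We get $F_1\ge0.24$ and
$$F_2\ge0.863\gamma-0.541\beta-1.125\beta^3\ge-0.12 .$$
This proves (4.3). □

### 4.4. Proof of Proposition 1 in dimension two

Now $\beta=\nu=1$, $P=2+1/k$ and $\delta=d$. The function $s$ is unbounded in $t$, so (3.5) is too weak and we need the weight in Lemma 1.

Put $\eta=\varphi(1-\varphi)$. Then $\mathsf Dd\le\mathsf E(d-\eta)^2+2\operatorname{cov}(\eta,d)$. So (3.3) gives
$$\Delta\ge\mathsf E\Big(G+\frac{1-\varphi^2}{k}\Big)+2\operatorname{cov}(k\varphi+\varphi^2,\,d),$$
where
$$G=2d^2+\big[1-(\varphi+d)^2-(d-\eta)^2\big]=1-\varphi^2\big(1+2d+(1-\varphi)^2\big). \tag{4.4}$$
Apply Lemma 1 with $w=\max(1,\sqrt{t/2})$ and $\theta=1/2$. The covariance term is then at least $-\mathsf EL$, where
$$L=\frac1{k-1/16}\Big(\frac{(k+2\varphi)^2}{k+1}\,wd^2+(k+1)\frac{s^2}{w}\Big).$$
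It remains to prove that for all $t$
$$G+\frac{1-\varphi^2}{k}-L\ge\frac{1-\varphi^2}{10k}. \tag{4.5}$$

*The case $t\le2$.* We first show that $G\ge2d^2$. Put $v=1-\varphi$ and $m=1-\varphi-d\in[0,1]$. The square bracket in (4.4) equals $m(2-m)-(v^2-m)^2$. The alternating power series give
$$v\le\frac t2,\qquad v\le1-\Lambda_1(2)\le\frac{13}{18},\qquad m\ge\frac{t^2}{12}-\frac{t^3}{72}\ge\frac{t^2}{18}\ge\frac29v^2 .$$
If $m\ge v^2$, then $(v^2-m)^2\le m^2\le m(2-m)$. Otherwise $m<v^2<0.53$, and
$$(v^2-m)^2\le\tfrac{49}{81}\cdot0.53\,v^2\le\tfrac29\cdot1.47\,v^2\le m(2-m).$$
So $G\ge2d^2$.

Next, $w=1$ and $s^2\le d^2$. Also
$$\frac{(k+2\varphi)^2}{k+1}\le k+1+2(2\varphi-1)+\frac{(2\varphi-1)^2}{2}=k-\frac12+2\varphi+2\varphi^2 .$$
Together with $d\le1-\varphi$ this gives
$$L\le2d^2+\frac{16}{15k}\Big(\frac58+2\varphi+2\varphi^2\Big)(1-\varphi)^2 .$$
Hence the left side of (4.5) is at least $(1-\varphi)(5-7\varphi+32\varphi^3)/(15k)$. The cubic factor exceeds 3 on $[0,1]$, and (4.5) follows.

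*The case $t\ge2$.* Lemma 3(b,c) and the second form in (4.4) give $G\ge0.57$ and $1-\varphi^2\ge0.86$. We have $s^2\le\frac54(s+d/4)^2+\frac5{16}d^2$ and $\frac t2+\frac5{16}\le\frac54(t-\frac{15}{16})$. So by Lemma 3(e),
$$wd^2+\frac{s^2}{w}=\frac{td^2/2+s^2}{\sqrt{t/2}}\le\frac{5\sqrt2}{4\pi}<0.563 .$$
Since $|k+2\varphi|\le k+1$, we obtain $L\le0.563\,(k+1)/(k-1/16)\le0.563+0.64/k$. This proves (4.5). □

## 5. Non-uniform distributions

**Theorem 2.** *Let $n\ge3$, let $p$ be a positive $C^1$ density on $X$, and let $0\le\alpha<1-2/n$. There are $c_0>0$ and $N_0$, depending only on $n$, $p$ and $\alpha$, such that (2.1) holds for all $N\ge N_0$, all $1\le k\le c_0N$, and every target with $0<\mathsf Dy<\infty$.*

The target may depend on $N$ and may oscillate on any scale. So $f$ cannot be replaced by a Taylor polynomial, and we have to compare quadratic forms on $L^2$. Below, $\|\cdot\|$ is the norm of $L^2(X,dx)$.

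### 5.1. Spherical means

Call a function *regular* if it is Lipschitz and is $C^1$ outside finitely many hyperplanes. Let $MF(x,r)$ be the mean of $F$ over the sphere with center $x$ and radius $r$. For regular $F$ it is $C^1$ when $r>0$.

In Sections 5.1 and 5.2 the density and the regression function are only required to be regular. Let $\rho=\rho(x,u)<1/2$ be the radius of the ball around $x$ of $\mu$-measure $u$, and let $\bar p$ be the mean of $p$ over this ball. With all spherical means taken at $(x,\rho)$, direct differentiation gives
$$\psi=\frac{M(fp)}{Mp},\qquad \zeta=-\delta-\frac{\rho\,\bar p}{n\,Mp}\cdot\frac{\partial_rM(fp)-\psi\,\partial_rMp}{Mp},\qquad |\nabla_x\rho|\le\frac{\rho\operatorname{Lip}p}{n\min p}. \tag{5.1}$$

Suppose that $\max_x\rho\cdot\operatorname{Lip}p/\min p\to0$. For $|z|\le1$ the map $x\mapsto x+\rho z$ is then a diffeomorphism of $X$ with Jacobian $1+z\cdot\nabla\rho\to1$. Changing variables, we get, uniformly over $F\ge0$,
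$$\int\mathsf E(F(x')|U=u)\,p(x)\,dx=(1+o(1))\int Fp\,dx, \tag{5.2}$$
and the same with the condition $U<u$.

The operators $M_rF=MF(\cdot,r)$ and $M_r'F=\partial_rMF(\cdot,r)$ have Fourier multipliers $\chi(r|\xi|)$ and $|\xi|\chi'(r|\xi|)$, where $\chi(v)=\Lambda_{\nu-1}(v^2/4)$. By the asymptotics of Bessel functions,
$$\lim_{v\to\infty}v^2\big(\chi(v)^2+\chi'(v)^2\big)=\kappa,\qquad \kappa=1\ \text{ for } n=3,\qquad \kappa=0\ \text{ for } n\ge4. \tag{5.3}$$
So $M_r$ is compact and $M_r'$ is bounded on $L^2$. This is where we use $n\ge3$.

**Lemma 4.** *Let $n\ge3$, and let functions $\rho_j$ tend in $C^1(X)$ to a constant $r>0$. Let regular functions $F_j$ tend to $F$ weakly in $L^2$, with $\|F_j-F\|^2\to\lambda$. Then $MF_j(x,\rho_j(x))\to M_rF$ in $L^2$, and*
$$\partial_rMF_j(x,\rho_j(x))=M_r'F+Z_j,$$
*where $Z_j\to0$ weakly and $\limsup\|Z_j\|^2\le\kappa\lambda/r^2$.*

*Proof.* Put $r_j=\min\rho_j$ and $\eta_j=\max|\nabla\rho_j|$. Then $0\le\rho_j-r_j\le C\eta_j$.

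For a smooth $G$, the function $A(x,v)=MG(x,v)$ satisfies the Darboux equation [11]
$$\partial_v(v^{n-1}A_v)=v^{n-1}\operatorname{div}\nabla A .$$
Hence the energy density $\mathcal E=A_v^2+|\nabla A|^2$ satisfies $\partial_v\mathcal E\le2\operatorname{div}(A_v\nabla A)$. In particular $\int\mathcal E(x,v)\,dx$ is non-increasing in $v$.

Integrate the same inequality over the region $r_j\le v\le\rho_j(x)$. The right side gives $-2\int A_v\nabla A\cdot\nabla\rho_j\,dx$, taken on the upper surface. Therefore
$$(1-\eta_j)\int\mathcal E(x,\rho_j(x))\,dx\le\int\mathcal E(x,r_j)\,dx=\sum_\xi|\hat G(\xi)|^2\,|\xi|^2(\chi^2+\chi'^2)(r_j|\xi|)\le C\|G\|^2. \tag{5.4}$$
By mollification these estimates extend to regular $G$.

They give $\|MG(x,\rho_j(x))-M_{r_j}G\|\le C\eta_j\|G\|$. Since $M_{r_j}\to M_r$ in operator norm and $M_r$ is compact, the first claim follows.

By (5.4), the maps $K_jG=A_v(x,\rho_j(x))$ extend to uniformly bounded operators on $L^2$. We have $K_jG\to M_r'G$ for smooth $G$, and hence for all $G$. Put $G_j=F_j-F$. It suffices to prove the two assertions about $Z_j$ for $K_jG_j$.

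Each Fourier coefficient of $G_j$ tends to zero. So (5.3) and (5.4) give $\limsup\|K_jG_j\|^2\le\kappa\lambda/r^2$.

Finally, multiply the Darboux equation by a smooth function $\theta(x)$ and integrate over the same region:
$$\int\theta\big(\rho_j^{n-1}K_jG-r_j^{n-1}M_{r_j}'G\big)dx=-\int\!\!\int_{r_j}^{\rho_j}v^{n-1}\nabla\theta\cdot\nabla A\,dv\,dx-\int\theta\rho_j^{n-1}\nabla A(x,\rho_j)\cdot\nabla\rho_j\,dx .$$
By the energy bounds, the right side is at most $C_\theta\,\eta_j\|G\|$ in absolute value. The resulting bound on the left side extends to all $G\in L^2$. Since $M_{r_j}'G_j\to0$ weakly, also $K_jG_j\to0$ weakly. □

### 5.2. Almost uniform densities

**Lemma 5.** *Let $n\ge3$, $\varepsilon>0$ and $0<u_1<u_2<u_*$. There is $\eta>0$ such that*
$$\int(q+\varepsilon a)\,p\,dx\ge0$$
*whenever $p$ and $f$ are regular, $\operatorname{Lip}p\le\eta$, $y=f(x)$, $u\in[u_1,u_2]$ and $k\ge1$.*

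*Proof.* Suppose not. Then there are counterexamples $p_j,f_j,u_j,k_j$ with $\operatorname{Lip}p_j\to0$, so that $p_j\to1$ uniformly. The form is quadratic and does not change when a constant is added to $f$. So we may assume $\int f_j\,dx=0$ and $\|f_j\|=1$.

Pass to a subsequence along which $u_j\to u$, the coefficients $P,Q,R$ converge, and $f_j\to f=\sum_{\xi\ne0}c_\xi e^{i\xi\cdot x}$ weakly. Put $\lambda=1-\|f\|^2$. By (5.1), the radii tend in $C^1$ to the radius $r$ of a ball of volume $u$. Apply Lemma 4 to $F_j=f_jp_j$.

Let $\varphi,\psi,\delta,\zeta$ be obtained from $f$ by the Fourier multipliers of the uniform density at $u$. We have the following limits.

- $\psi_j\to\psi$ in $L^2$, by (5.1) and Lemma 4.
- $\varphi_j\to\varphi$ in $L^2$, because the kernels of the ball means converge in $L^2(X\times X)$. Hence $\delta_j\to\delta$.
- $\zeta_j=\zeta-(r/n)Z_j+o(1)$ in $L^2$, by (5.1). Hence $\limsup\|\zeta_j\|^2\le\|\zeta\|^2+\kappa\lambda/n^2$.
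- $\int a_jp_j\,dx\to1-\|\varphi\|^2$ and $\int b_jp_j\,dx\to1-\|\psi\|^2$, by (5.2).

Therefore
$$\liminf\int(q_j+\varepsilon a_j)\,p_j\,dx\ \ge\ \sum_{\xi\ne0}|c_\xi|^2(q_\xi+\varepsilon a_\xi)+\lambda\Big(P+\varepsilon-1-\frac{R\kappa}{n^2}\Big).$$
Here $q_\xi$ and $a_\xi$ are the values for the model profile, with the limiting coefficients. We have $q_\xi\ge0$ by (4.3) and $a_\xi>0$ by (4.1). The last bracket is positive, since $P-1\ge2/n$ and $R\le3$. As $\sum|c_\xi|^2+\lambda=1$, the right side is positive. This is a contradiction. □

### 5.3. Arbitrary densities

The following localization by reflection is analogous to Neumann bracketing in spectral theory.

**Lemma 6.** *Let $n\ge3$, let $p$ be positive and $C^1$, and let $\varepsilon>0$. There is $u_0>0$ such that for all $u\le u_0$, all $k\ge1$, every smooth $f$ and every integrable $\sigma^2$,*
$$\int(q+\varepsilon a)\,p\,dx\ge0,\qquad \int ap\,dx\ge c\,u^\beta\,\mathsf Dy .$$

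*Proof.* The noise adds the ball mean of $\sigma^2$ to $a$ and its sphere mean to $b$. It does not affect $\delta$ or $\zeta$. By (5.2) and $P\ge1+\beta$, for small $u$ it contributes a non-negative amount to the first integral and at least $\frac12\int\sigma^2p$ to the second. So we may take $y=f(x)$.

Put $h=u^{1/n}$. For any density with values between $\min p$ and $\max p$, a ball of mass $u$ has radius between $c_1h$ and $C_1h$. Let $O_r(x)$ be the variance of $f$ under the uniform distribution on the ball with center $x$ and radius $r$. Then $a\ge c\,O_{c_1h}$, and by Parseval's identity
$$\int O_r\,dx=\sum_\xi|c_\xi|^2\big(1-\Lambda_\nu(r^2|\xi|^2/4)^2\big).$$
With (4.1) this gives the second claim, and also
$$\int O_{C_1h}\,dx\le C\int ap\,dx. \tag{5.5}$$

Fix a large number $L$; the constants $c,C$ will not depend on it. For small $u$, choose $\ell\in[Lh,2Lh]$ such that $1/\ell$ is an integer. Partition $X$ into cubes of side $\ell$ by a grid with a uniformly random shift.

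Take one cube $K$. Extend $f|_K$ and $p|_K$ by even reflections in its faces to regular functions of period $2\ell$. Rescale this period to 1 and normalize the density. The new density has Lipschitz constant at most $C\ell$, which tends to zero with $u$. The mass $u$ becomes $u/(2^n\mu(K))\in[cL^{-n},CL^{-n}]$. For large $L$ this is a fixed compact subinterval of $(0,u_*)$.

The quantities $a,b,\delta,\zeta$ do not change when lengths and masses are rescaled. Mark their values for the reflected problem with a tilde. By Lemma 5 and symmetry, for all small $u$,
$$\int_K\big(\tilde q+\tfrac\varepsilon2\tilde a\big)\,p\,dx\ge0 .$$

At distance greater than $C_1h$ from $\partial K$ we have $\tilde q=q$ and $\tilde a=a$. In the remaining boundary layer we have $\tilde q\le3\tilde a$ and $\tilde a\le C\,O_{C_1h}$. Indeed, folding back into $K$ maps a ball around $x\in K$ into itself, is piecewise isometric, and is at most $2^n$-to-one on that ball.

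Sum over the cubes and average over the shift. Every point lies in a boundary layer with the same probability $\tau\le2nC_1/L$. Using (5.5), we obtain
$$(1-\tau)\int\big(q+\tfrac\varepsilon2a\big)\,p\,dx+C\tau\int ap\,dx\ge0 .$$
It remains to choose $L$ so large that $C\tau/(1-\tau)\le\varepsilon/2$. □

*Proof of Theorem 2.* We prove (3.2). For fixed $k$, $N$ and $\sigma$, both sides are continuous in $f\in L^2$. So we may assume that $f$ is smooth, and also that $\mathsf Ey=0$.

Write $\alpha=1-\beta-2\varepsilon$ and take $u_0$ from Lemma 6. Decrease $u_0$, if necessary, so that the factor in (5.2) is at most 2. Put $c_0=u_0/2$.

Modify the profile of each test point as follows: for $u>u_0$, replace the conditional law of $Y$ by its conditional law at $u_0$. By (5.2), the second moments of the modified profiles have integral at most $C\,\mathsf Dy$. So by Lemma 2 the modification changes $\int\Delta_\alpha p\,dx$ by at most $CN^2e^{-cN}\mathsf Dy$.

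By (5.1), the modified profiles satisfy the conditions for (3.5). Also $\mathsf DT_k\ge k\,\mathsf Ea$, and
$$k\big((1+1/k)^{2-\alpha}-(1+1/k)^{1+\beta}\big)\ge2\varepsilon(k+1)\log(1+1/k)\ge2\varepsilon .$$
Hence $\Delta_\alpha\ge\mathsf E(q+2\varepsilon a)$.

For $u\le u_0$, Lemma 6 gives $\int(q+2\varepsilon a)p\,dx\ge c\,u^\beta\,\mathsf Dy$. For $u>u_0$ we have $b=b(u_0)$ and $-\zeta=\delta=\delta(u_0)u_0/u$. So by (5.2) the same integral is at least $-C\,\mathsf Dy$.

Finally, $\mathsf P(W>u_0)\le Ce^{-cN}$ and $\mathsf P(W>1/N)\ge1/4$. For the original profiles we therefore have
$$\int\Delta_\alpha\,p\,dx\ge\big(cN^{-\beta}-CN^2e^{-cN}\big)\,\mathsf Dy,$$
which gives (3.2) for large $N$. □

### 5.4. Ensembles

**Corollary.** *Let $n\ge3$ with $p$ positive and $C^1$, or let $n=2$ with $p\equiv1$. Fix $0<\theta<1$. Let $V_k^{\rm ens}$ be the variance component of the average of the kNN decision functions over all subsamples of size $\lfloor\theta N\rfloor$. There are $c'>0$ and $N_1$, depending only on $n$, $p$ and $\theta$, such that $V_k^{\rm ens}<V_k$ for all $N\ge N_1$, all $1\le k\le c'N$, and every target with $0<\mathsf Dy<\infty$.*

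*Proof.* It is well known that such an ensemble is a weighted nearest neighbor rule (see [3] for $k=1$). Choose a subsample at random, and let $l+1$ be the rank in the full sample of its $(k+1)$-th nearest point. Given $l$, its $k$ nearest points are a uniform subset of the first $l$ neighbors. So the ensemble equals $\sum_{l\ge k}\lambda_lf_l$ with non-random probabilities $\lambda_l$, and $\lambda_k\le\theta$.

Take $c_0$ from Theorem 1 or 2 with $\alpha=0$, and put $c'=\theta c_0/2$. Hoeffding's inequality for sampling without replacement [10] gives $\tau=\sum_{l>c_0N}\lambda_l\le Ce^{-cN}$.

For all $l$ we have $V_l\le N^2\mathsf Dy$. So (2.1) gives $\sqrt{V_l}\le\sqrt{V_k}-\frac12N^{-6}\sqrt{\mathsf Dy}$ for $k<l\le c_0N$. By Minkowski's inequality,
$$\sqrt{V_k^{\rm ens}}\le\sqrt{V_k}-\big(\tfrac12(1-\theta-\tau)N^{-6}-\tau N\big)\sqrt{\mathsf Dy}.$$
The bracket is positive for large $N$. □

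## 6. Counterexamples

**Theorem 3.** *Consider the following cases:*

- *(a) any $n\ge1$, any positive $C^1$ density, and $\alpha>1-2/n$ (in particular, $n=1$ and $\alpha=0$);*
- *(b) $n=2$, $\alpha=0$, and $p$ proportional to $(1+0.1\cos4\pi x_1)^{-1}$;*
- *(c) any $n\ge1$, $\alpha=0$, $p\equiv1$, and neighbors chosen by the maximum norm.*

*In each case, for every $c_0>0$ there is a smooth $f$ with the following property. For $y=f(x)$ and every sufficiently large $N$, we have $(k+1)^\alpha V_{k+1}>k^\alpha V_k$ for some $k\le c_0N$.*

*Proof.* Let $f$ be smooth, and let $k/N\to u$ for a small $u>0$. Then $W\to u$, $N\,\mathsf DW\to u(1-u)$, and the fourth central moment of $W$ is $O(N^{-2})$. The function $\varphi$ is bounded and is $C^1$ near $u$, uniformly in $x$. So $k\,\mathsf D\varphi\to u^2(1-u)\varphi'(u)^2$, and (3.1) gives
$$kV_k\to H(u)=\int\big(a+(1-u)\delta^2\big)\,p\,dx .$$
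It suffices to find small $u_1<u_2<c_0$ with $u_1^{\alpha-1}H(u_1)<u_2^{\alpha-1}H(u_2)$.

(a) For a non-constant smooth $f$ we have $0<H(u)\le C_f\,u^{2/n}$. So $u^{\alpha-1}H(u)$ is positive and tends to zero as $u\to0$.

(b) Let $f$ depend only on $x_1$, and let primes on $f$ and $p$ denote derivatives in $x_1$. The difference $\varphi-f(x)$ is a smooth function of $u$ that vanishes at zero. Hence $\delta=-(\varphi-f(x))+O(u^2)$, and
$$a+(1-u)\delta^2=\mathsf E\big((Y-f(x))^2\,\big|\,U<u\big)+O(u^3).$$
A coordinate of a uniform point in a centered disc of radius $\rho$ has second moment $\rho^2/4$ and fourth moment $\rho^4/8$. With $v=u/(\pi p)$ we get $\rho^2=v-v^2p''/(8p)+O(v^3)$. By Taylor's formula, the last expectation equals
$$\frac{v f'^2}{4}+v^2\Big(\frac{f''^2}{32}+\frac{f'f'''}{24}+\frac{p'f'f''}{8p}\Big)+O(v^3).$$
Multiply by $p$ and integrate by parts:
$$\frac{H(u)}{u}=\frac1{4\pi}\int f'^2dx+\frac{u}{96\pi^2}\int\Big(8\Big(\frac1p\Big)''f'^2-\frac{f''^2}{p}\Big)dx+O(u^2). \tag{6.1}$$
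For $1/p=Z(1+0.1\cos4\pi x_1)$ and $f=\cos2\pi x_1$, the second integral equals $4.4\,\pi^4Z>0$. So $H(u)/u$ exceeds its limit at zero for all small $u$.

(c) Take $f=\cos2\pi mx_1$ and put $r=\pi mu^{1/n}$. The balls are cubes, and
$$2H(u)=1-\frac{\sin^2r}{r^2}+\frac{1-u}{n^2}\Big(\frac{\sin r}{r}-\cos r\Big)^2 .$$
Let $u_1$ and $u_2$ correspond to $r=\pi(j-\frac12)$ and $r=\pi j$. As $j\to\infty$ we have $u_2/u_1\to1$, while $H(u_2)/H(u_1)\ge1+1/(2n^2)-o(1)$, provided that $u_2\le1/2$. Fix a large $j$, and then an integer $m$ so large that $u_2<\min(c_0,1/2)$. □

## 7. Discussion

On the torus, for large $N$ and $k\le c_0N$, the growth of the variance found in [13] is a low-dimensional effect. With the Euclidean distance and a positive $C^1$ density, no choice of regression function or noise can produce it when $n\ge3$. In the same setting, the variance argument for subsample ensembles of kNN is valid.

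Dimension two is critical in two ways. For smooth targets the leading term of (6.1) does not depend on $u$, so the next term decides, and its sign depends on the density. For oscillating targets, $n=2$ is the dimension in which $\delta\zeta$ stays bounded but does not tend to zero. Theorem 3(c) shows that the shape of the neighborhoods also matters, so monotonicity cannot be derived from the dimension alone.

The results concern the variance averaged over the test point. They make no claim about individual test points or about the bias. The constants in Theorem 2 come from a compactness argument and are not explicit.

It remains open to describe all planar densities for which the variance is monotone. For smooth densities depending on one coordinate, (6.1) gives a necessary condition. Domains with boundary and curved manifolds are further natural cases.
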